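# Large Deviations for Sketching with the Subsampled Randomized Hadamard Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Once the rows of the data are randomly permuted, the subsampled randomized Hadamard transform (SRHT) has the same limiting spectrum as a Haar sketch, whatever the data. We ask how often it nevertheless produces an eigenvalue below the limiting support, and on which data. In the proportional regime, we prove that this probability is $\exp(-(R+o(1))\sqrt n)$, and we identify $R$ through a weighted uncertainty principle. The rate depends on the data only through the distribution of its leverage scores. It is largest-probability for coordinate subspaces, it stays bounded away from zero up to the spectral edge, and it becomes infinite below an explicit leverage threshold. As an application, we find how long the iterative Hessian sketch runs before it draws a bad sketch.

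## 1 Introduction

Consider the least-squares problem $\min_x \frac12\|Ax-b\|^2$, where $A\in\mathbb R^{n\times d}$ has full column rank and left singular vectors $U$. The iterative Hessian sketch (IHS) [2] draws a fresh embedding $S$ at each iteration. With step size $\mu$ and no momentum, it multiplies the error vector $U^\top A(x-x^*)$ by
$$I_d-\mu C_S^{-1},\qquad C_S:=U^\top S^\top SU .$$

Lacotte, Liu, Dobriban and Pilanci [1] analyze this method for an SRHT that starts with a random permutation, when $d/n\to\gamma$ and a fraction $\xi\in(\gamma,1)$ of the rows is kept. Building on [3, 4], they show that $C_S$ has the same limiting spectral distribution as for a Haar sketch. The lower edge of that distribution is
$$\lambda_-=\Big(\sqrt{\xi(1-\gamma)}-\sqrt{\gamma(1-\xi)}\Big)^2 .$$
Nothing in the limit depends on $U$.

The algorithm inverts $C_S$, so it is sensitive to a single small eigenvalue, which a limiting distribution cannot detect. This suggests a question: *how likely is an eigenvalue below $\lambda_-$, and does the permutation erase the data from this probability too?*

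For Haar sketches, convergence of the edge [5] and concentration on the orthogonal group bound the probability by $e^{-cn}$. Less is known for fast transforms. The standard SRHT guarantee [6] requires order $d\log d$ rows, so it says nothing in the proportional regime. Yang [7] recently proved that two rounds of signs and Hadamard transforms need only $O(d/\varepsilon^2)$ rows, at failure probability $0.01$.

The closest result we know is due to Tropp [8, Theorem 9 and Remark 10]. In our notation, it gives
$$\mathbb P\big(\lambda_{\min}(C_S)\le1/2\big)\le\exp(-n^{1/2-\varepsilon})$$
when $U$ spans a coordinate subspace and $\gamma$ and $1-\xi$ are small in terms of $\varepsilon$. Tropp also observes that the power $1/2$ cannot be improved, because of Dirac combs. These are the subgroup indicators that are extremal in the Donoho–Stark uncertainty principle [9]. Their Walsh analogues underlie the lower bounds of [10].

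### 1.1 Overview of the results and remaining questions

We compute the limit of $n^{-1/2}\log\mathbb P(\lambda_{\min}(C_S)\le\lambda)$ for general data, for all $0<\gamma<\xi<1$, and for all $\lambda\in(0,\lambda_-)$ except at most one value (Theorem 3.1). The limit does depend on the data, but only through the limiting distribution of the diagonal of $UU^\top$.

Three consequences follow in Section 4.

- **A threshold.** Outliers occur at speed $\sqrt n$ exactly when the limiting leverage distribution has mass above
$$\ell_c=\gamma+\sqrt{\gamma(1-\gamma)(1-\xi)/\xi}.$$
- **A worst case.** Coordinate subspaces have the smallest rate at every level. For $\xi\le1/2$, a one-dimensional minimization gives that rate within a factor $1.061$. In a symmetric family of cases we obtain it in closed form.
- **A jump at the edge.** For all data, an outlier at any fixed distance below the edge has rate at least $4\sqrt{\gamma(1-\gamma)\xi(1-\xi)}$.

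The rate is of mean-field type, as in the theory of nonlinear large deviations [11]. Non-universal rates caused by localized eigenvectors are known for Wigner matrices [12], and the threshold is an analogue of the Baik–Ben Arous–Péché transition [13]. Our main technical step is a localization theorem for outliers that holds outside an event of probability $e^{-K\sqrt n}$, for arbitrarily large $K$.

We do not solve the variational problem in closed form in general. Our limits are taken along even or odd values of $\log_2n$, and we do not decide when the two agree. When the rate is infinite, the true speed remains open.

## 2 Technical Background

Let $n=2^p$, index coordinates by $\mathbb F_2^p$, and let $H=H_n$ have entries $n^{-1/2}(-1)^{i\cdot j}$. The SRHT of [1] is
$$S=BH\Pi,\qquad(\Pi z)_i=D_{ii}z_{\pi(i)} .$$
Here $B$ is diagonal with i.i.d. Bernoulli($\xi$) entries, the $D_{ii}$ are uniform signs, and $\pi$ is a uniform permutation, all independent. The matrix $U$ is deterministic, and $d/n\to\gamma$ with $0<\gamma<\xi<1$.

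The *leverage scores* are $\ell_j=(UU^\top)_{jj}$. We assume that their empirical distribution converges weakly to a law $\nu$ on $[0,1]$, as it always does along a subsequence. The mean of $\nu$ is $\gamma$. Let $\ell_*$ be the maximum of its support. For $x,y\ge0$, define
$$F(x)=\mathrm{KL}(\xi-x\,\|\,\xi),\qquad G(y)=\sup_{\theta\ge0}\Big\{\theta y-\log\int e^{\theta(\ell-\gamma)}\,d\nu(\ell)\Big\},$$
where KL is the binary relative entropy and $F(x)=\infty$ for $x>\xi$. These are the Cramér costs of lowering the sampling rate by $x$ and of raising the mean leverage by $y$.

Set $\alpha=\xi(1-\gamma)$, $\beta=\gamma(1-\xi)$ and $\sigma=\sqrt{\alpha\beta}$, so that $\beta<\sigma<\alpha$. The function
$$\Lambda(t)=\frac{(\alpha-t)(t-\beta)}{t}$$
decreases from $\lambda_-$ to $0$ on $[\sigma,\alpha]$. We write $t(\lambda)$ for its inverse, and we put $t_*=\xi(\ell_*-\gamma)$.

**Notation.** Scalars stand for multiples of the identity, and vectors used as matrices are diagonal. We write $P_J$ for a coordinate projection, $z_J=P_Jz$, and $\|z\|_{(k)}=\max_{|J|\le k}\|z_J\|$. We also set
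$$\mathcal F_k=\{Ha:\ \|a\|\le1,\ |\operatorname{supp}a|\le k\}.$$
Vectors in $\mathcal F_k$ have entries at most $\sqrt{k/n}$ in absolute value. An event is *negligible* if, for every $K$, its probability is eventually below $e^{-K\sqrt n}$.

Besides Hoeffding's inequality and Cramér's theorem, we use three standard tools.

**(T1) Negative association** [14]. Let $z$ be a fixed vector. If the nonnegative functions $\phi_i$ are all nondecreasing, or all nonincreasing, then $\mathbb E\prod_i\phi_i(z_{\pi(i)})\le\prod_i\mathbb E\phi_i(z_{\pi(i)})$.

**(T2) Convex distance** [15, 16]. Let $\mathbf c=(\omega_i,\pi(i))_{i\le n}$, where the $\omega_i$ are independent, finitely valued and independent of $\pi$. For a set $\mathcal S$ of configurations, define
$$d_c(\mathbf c,\mathcal S)=\sup_{\varpi\ge0,\ \|\varpi\|=1}\ \min_{\mathbf c'\in\mathcal S}\sum_{i:\,\mathbf c_i\ne\mathbf c_i'}\varpi_i .$$
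Then $\mathbb P(\mathcal S)\,\mathbb P(d_c\ge s)\le e^{-cs^2}$ for an absolute $c>0$. This follows from the version for products of symmetric groups, by generating each $\omega_i$ from one coordinate of a separate permutation and approximating its law by rational ones. Also, a convex 1-Lipschitz function of independent $[-1,1]$-valued variables deviates from its median by more than $s$ with probability at most $4e^{-cs^2}$.

**(T3) Dudley's inequality** [17, Theorem 8.1.6]. Suppose a process has increments whose subgaussian norm is bounded by a metric with covering numbers $\mathsf N(u)$. With probability at least $1-2e^{-s^2}$, its oscillation is at most $C\big(\int_0^\infty\sqrt{\log\mathsf N(u)}\,du+s\cdot\mathrm{diam}\big)$.

## 3 Outliers of SRHT matrices

Suppose that row $i$ is sampled at rate $\xi-x_i$, and that position $j$ receives mean leverage $\gamma+y_j$. The two perturbations interact through the norm of $x^{1/2}Hy^{1/2}$. Accordingly, define
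$$R_n(t)=\frac1{\sqrt n}\inf\Big\{\sum_iF(x_i)+\sum_jG(y_j):\ x,y\in[0,\infty)^n,\ \|x^{1/2}H_ny^{1/2}\|^2\ge t\Big\}.$$
From now on, $p\to\infty$ with a fixed parity, and $R=\lim R_n$ along that parity.

**Theorem 3.1 (Large deviations of the smallest eigenvalue).** *For every $\lambda\in(0,\lambda_-)$ with $t(\lambda)\ne t_*$,*
$$\lim_{n\to\infty}\frac1{\sqrt n}\log\mathbb P\big(\lambda_{\min}(C_S)\le\lambda\big)=-R\big(t(\lambda)\big).$$

When $\gamma+\xi<1$, replacing $B$ by $1-B$ gives the corresponding theorem for the largest eigenvalue. The next lemma shows that $R$ is well defined.

**Lemma 3.2 (Regularity of the rate).** *We have $R_{4n}\le R_n$. The limit $R$ is finite and continuous on $(0,t_*)$, and infinite on $(t_*,\infty)$.*

The proof of Theorem 3.1 is in Appendix A. As in [7, 18], we work with the centered projections
$$X=B-\xi,\qquad Y=HQH-\gamma,\qquad\text{where }Q=\Pi UU^\top\Pi^\top .$$
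An eigenvalue of $C_S$ at $\Lambda(t)$ makes $t+YX$ singular. The first of two reductions extracts a sparse vector from the kernel.

**Proposition 3.3 (Localization).** *Fix $t_0\in(\sigma,\alpha)$, $K>0$, and a small $\varepsilon>0$ with $1/\varepsilon$ an integer. There is $\kappa$ such that the following holds for large $n$, with probability at least $1-e^{-K\sqrt n}$. Whenever $t\in[t_0,\alpha]$ and $t+YX$ is singular, there are an integer $k\in[\sqrt n,\kappa\sqrt n]$ and a unit vector $a$ with at most $k$ nonzero entries such that*
$$\|(t+YX)a\|_{(k/\varepsilon)}\le C\sqrt\varepsilon .$$
*The constant $C$ depends only on $\gamma,\xi,t_0$.*

To prove this, we split the rows into many random parts. On each part, the null vector is close to a subspace of dimension $O(\sqrt n)$ that does not depend on the sampling in that part. Its small entries therefore behave as if they were independent of the sampling, and such entries alone cannot sustain an outlier.

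The second reduction explains why only the leverage scores matter. Label the rows so that $\ell_1\le\dots\le\ell_n$. Let $\tilde\ell_j$ be the average of the quantile function of $\nu$ over $[\frac{j-1}n,\frac jn]$, and put $L=\operatorname{diag}(\tilde\ell_{\pi(j)}-\gamma)$. Weak convergence and Jensen's inequality give
$$\frac1n\sum_j|\ell_j-\tilde\ell_j|\to0,\qquad\frac1n\sum_je^{\theta\tilde\ell_j}\le\int e^{\theta\ell}\,d\nu(\ell). \tag{1}$$

**Lemma 3.4 (Reduction to leverage scores).** *For all $K,\varepsilon>0$ there is $\delta>0$ such that the following holds with $\tau=\delta n^{-1/4}$. Let $k=O(\sqrt n)$. For large $n$ and each deterministic $J$ with $|J|\le k$, with probability at least $1-e^{-K\sqrt n}$,*
$$\|YHv-HLv_J\|_{(k)}\le\varepsilon\quad\text{for all }v\in\mathcal F_k\text{ with }\|v_{J^c}\|_\infty\le2\tau .$$

After these reductions only $e^{O(\log^2n)}$ convex events remain, and Chernoff's bound gives the upper bound. For the lower bound, we plant a configuration on Dirac combs and construct the outlier by a Neumann series.

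## 4 Dependence on the data matrix

Let $R_{\rm coord}$ be the rate for $\nu=\mathrm{Bernoulli}(\gamma)$, which is the leverage law of a coordinate subspace. In that case $G(y)=\mathrm{KL}(\gamma+y\,\|\,\gamma)$ and $t_*=\alpha$.

**Theorem 4.1 (Leverage threshold and worst case).** *Let $\lambda\in(0,\lambda_-)$.*

*(a) If $\ell_*\le\ell_c$, the event $\{\lambda_{\min}(C_S)\le\lambda\}$ is negligible. If $\ell_*>\ell_c$, then $\Lambda(t_*)<\lambda_-$. The event then has probability $e^{-\Theta(\sqrt n)}$ for $\lambda>\Lambda(t_*)$, and is negligible for $\lambda<\Lambda(t_*)$.*

*(b) Taking the supremum over all $n\times d$ matrices $U$ with orthonormal columns,*
$$\lim_{n\to\infty}\frac1{\sqrt n}\log\sup_U\mathbb P\big(\lambda_{\min}(C_S)\le\lambda\big)=-R_{\rm coord}\big(t(\lambda)\big).$$

For instance, $\gamma=0.2$ and $\xi=0.4$ give $\ell_c\approx0.69$. A vanishing fraction of high-leverage rows does not change $\nu$, so it has no effect on the rate.

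To evaluate the rate, set $\Gamma(t)=\inf_{xy=t}\sqrt{F(x)G(y)}$, where $x,y>0$ are scalars.

**Theorem 4.2 (Explicit rates).** *Let $0<t<\alpha$.*

*(a) For every $\nu$, we have $4t\le R(t)\le\frac3{\sqrt2}\Gamma(t)$.*

*(b) If $t>(2\xi-1)_+(1-2\gamma)_+$, which always holds when $\xi\le1/2$, then*
$$2\,\Gamma(t)\le R_{\rm coord}(t)\le\tfrac3{\sqrt2}\,\Gamma(t).$$

*(c) If $\xi=1-\gamma$, $p$ is even and $\sqrt t>1-2\gamma$, then*
$$R_{\rm coord}(t)=2\,\mathrm{KL}(\gamma+\sqrt t\,\|\,\gamma).$$
*This covers every $\lambda\in(0,\lambda_-)$ when $\gamma(1-\gamma)\ge1/5$.*

Since $t(\lambda)>\sigma$, part (a) gives the jump at the edge announced in Section 1.1.

## 5 Consequences for the iterative Hessian sketch

**Time until a bad sketch.** Fix $\mu>0$ and $\varrho\ge1$, and put $\lambda=\mu/(1+\varrho)$. Call a sketch bad if $C_S$ is singular or $\|I_d-\mu C_S^{-1}\|\ge\varrho$. This happens exactly when $\lambda_{\min}(C_S)\le\lambda$. With refreshed sketches, the index $\mathsf T$ of the first bad one is geometric. Hence, for $\lambda$ as in Theorem 3.1,
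$$n^{-1/2}\log\mathsf T\to R(t(\lambda))\quad\text{in probability.}$$
For Haar sketches, $\log\mathsf T$ is at least of order $n$.

**Inverse moments.** The SRHT is singular with positive probability, so the expected inverse moments in [1, Lemma 4.3] need regularization. A very small ridge suffices. If $\delta_n\to0$ and $\delta_n\ge e^{-2\sigma\sqrt n}$, then for all data
$$\frac1d\,\mathbb E\operatorname{tr}(C_S+\delta_n)^{-j}\to\theta_{j,h},\qquad j=1,2,$$
where $\theta_{j,h}$ are the constants of [1]. To see this, fix $\lambda\in(0,\lambda_-)$. By Theorems 4.1(b) and 4.2(a), the event $\lambda_{\min}\le\lambda$ contributes at most $\delta_n^{-2}e^{-(4t(\lambda)-o(1))\sqrt n}\to0$. On its complement, the spectral convergence in [1] and bounded convergence apply.

## A Proofs of main theorems

Fix $\lambda\in(0,\lambda_-)$ and put $t_0=t(\lambda)$. The constants $c,C$ depend only on $\gamma,\xi,t_0$. Asymptotic notation in $n$ may depend on all fixed parameters.

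### A.1 Two projections

The projections $HQH$ and $B$ split $\mathbb R^n$ into orthogonal common invariant subspaces of dimension one or two. The following block calculation also appears in [7, Lemma 2].

A two-dimensional block corresponds to an eigenvalue $\lambda'\in(0,1)$ of $C_S$. On it, $YX$ has trace $\lambda'-\alpha-\beta$ and determinant $\alpha\beta$, so
$$\det(t+YX)=t\,(\lambda'-\Lambda(t)).$$
On a one-dimensional block, $YX$ is positive, equal to $-\beta$, or equal to $-\alpha$. The last case corresponds to a zero eigenvalue of $C_S$. Since $\|t+YX\|\le2$ for $t\in[0,\alpha]$, we obtain two facts.

- **(P1)** If $\lambda_{\min}(C_S)\le\lambda$, then $t+YX$ is singular for some $t\in[t_0,\alpha]$.
- **(P2)** If $t\in[t_0,\alpha]$ and $t+YX$ has a singular value at most $\varepsilon<t_0-\beta$, then $\lambda_{\min}(C_S)\le\Lambda(t)+2\varepsilon/t_0$.

### A.2 Upper bound in Theorem 3.1

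Fix $K$ large and $\varepsilon$ small, with $1/\varepsilon$ an integer.

**Step 1: reduction to few convex events.** Suppose that $\lambda_{\min}(C_S)\le\lambda$. Outside an event of probability $e^{-K\sqrt n}$, (P1) and Proposition 3.3 provide $t$, $k$ and $a$. Take $\tau$ from Lemma 3.4 with parameters $K+1$ and $\varepsilon$. Put $\bar k=\max(\kappa\sqrt n/\varepsilon,\tau^{-2})$ and $v=HXa\in\mathcal F_{\bar k}$.

By Lemma B.1(iii), some set $J$ from a deterministic family of $e^{O(\log^2n)}$ sets satisfies $|J|\le\tau^{-2}$ and $\|v_{J^c}\|_\infty\le2\tau$. Outside a further event of probability $e^{-K\sqrt n}$, Lemma 3.4 holds for the whole family. Thus $z=HLv_J\in\mathcal F_{\bar k}$ satisfies
$$\|ta+z\|_{(k/\varepsilon)}\le C\sqrt\varepsilon .$$

Apply Lemma B.1(iii) to $z$ at level $\sqrt{\varepsilon/k}$. This gives a set $I$ with $|I|\le k/\varepsilon$, outside which $|z_i|\le2\sqrt{\varepsilon/k}$. Restricting the last display to $\operatorname{supp}a\setminus I$ shows that $\|a_{I^c}\|\le C\sqrt\varepsilon$. With $W=P_IHP_J$ and $f=v_J$, we conclude that
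$$\|f-W^\top Xa\|\le C\sqrt\varepsilon,\qquad\|ta+WLf\|\le C\sqrt\varepsilon. \tag{2}$$

There are $e^{O(\log^2n)}$ choices of $(k,I,J)$. Since $\|W\|_F^2=|I||J|/n=O(1)$, only $O(1)$ singular values of $W$ exceed $\varepsilon/2$. The images of the unit ball under $W$ and $W^\top$ therefore have $\varepsilon$-nets of size $O(1)$. By (2), $ta$ and $f$ lie within $C\sqrt\varepsilon$ of these images.

Round $t$ to a grid of mesh $\varepsilon$, round $ta$ and $f$ to the nets, and enlarge $C$. Up to probability $2e^{-K\sqrt n}$, the outlier event is now covered by $e^{O(\log^2n)}$ events of the form (2), with deterministic $t,I,J,a,f$ and $\|a\|\ge1/2$.

**Step 2: the probability of one event.** Consider such an event with positive probability. The two conditions in (2) are independent, and they are convex in $X$ and $L$ respectively. Hence the conditional means $\bar X$ and $\bar L$ also satisfy (2). Let $x$ be the negative part of $\bar X$, and $y$ the positive part of $\bar L$.

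For any random vector $Z$ and event $\mathcal C$, Jensen's inequality gives
$$\mathbb P(\mathcal C)\le e^{-\theta\cdot\mathbb E[Z\mid\mathcal C]}\ \mathbb Ee^{\theta\cdot Z}.$$
Apply this to the diagonals of $-X$ and $L$, and optimize over $\theta\ge0$. For $L$, use (T1) and (1). We obtain
$$\mathbb P\big(\text{(2) holds}\big)\le\exp\Big(-\sum_iF(x_i)-\sum_jG(y_j)\Big). \tag{3}$$

**Step 3: the pair $(x,y)$ is nearly feasible.** For symmetric $\mathsf a,\mathsf e\succ-1$, define
$$\Psi(\mathsf a,\mathsf e)=(1+\mathsf a)^{-1}+(1+\mathsf e)^{-1}-1=(1+\mathsf a)^{-1}(1-\mathsf{ae})(1+\mathsf e)^{-1}.$$
This matrix is symmetric, and it decreases in both arguments in the semidefinite order. Take
$$s=\sqrt{t(1-\xi)/\gamma},\qquad\mathsf a=\frac st\,W\bar LW^\top,\qquad\mathsf e=-\frac{\bar X}s .$$
Because $\bar L\succeq-\gamma$ and $\bar X\preceq1-\xi$, both matrices are bounded below by $-\sqrt{\beta/t_0}>-1$. By (2), $\|(1-\mathsf{ae})a\|\le C\sqrt\varepsilon$, so $\lambda_{\min}(\Psi(\mathsf a,\mathsf e))\le C\sqrt\varepsilon$. By monotonicity, the same bound holds for
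$$\mathsf a_+=\frac st\,WyW^\top,\qquad\mathsf e_+=\frac xs .$$

Let $\vartheta=\|\mathsf e_+^{1/2}\mathsf a_+\mathsf e_+^{1/2}\|$, which is at most $\|x^{1/2}Hy^{1/2}\|^2/t$. Suppose that $\vartheta<1$. The identity
$$(1-\mathsf a_+\mathsf e_+)^{-1}=1+\mathsf a_+\mathsf e_+^{1/2}\big(1-\mathsf e_+^{1/2}\mathsf a_+\mathsf e_+^{1/2}\big)^{-1}\mathsf e_+^{1/2}$$
gives $\|\Psi(\mathsf a_+,\mathsf e_+)^{-1}\|\le C/(1-\vartheta)$. Moreover, $\Psi$ stays invertible as both arguments are scaled to zero, where it equals the identity. It is therefore positive definite, with smallest eigenvalue at least $c(1-\vartheta)$. So in every case $\vartheta\ge1-C\sqrt\varepsilon$.

The total cost in (3) is thus at least $\sqrt n\,R_n(t_0-C\sqrt\varepsilon)$, and $R_n\ge R$. Sum over the events, and let $n\to\infty$. Since $K$ and $\varepsilon$ are arbitrary,
$$\limsup_{n\to\infty}\frac1{\sqrt n}\log\mathbb P\big(\lambda_{\min}(C_S)\le\lambda\big)\le-\sup_{t<t_0}R(t). \tag{4}$$
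By Lemma 3.2, the right side equals $-R(t_0)$ when $t_0\ne t_*$. ∎

### A.3 Lower bound in Theorem 3.1

We may assume that $t_0<t_*$. Fix a dimension $n_0$ in the chosen parity class, and $x,y\in[0,\infty)^{n_0}$ of finite cost with
$$t:=\|x^{1/2}H_{n_0}y^{1/2}\|^2>t_0 .$$
Then $t\le\alpha$, and $H_{n_0}yH_{n_0}x$ has a unit eigenvector $a_0$ with eigenvalue $t$. Fix a small $\varepsilon>0$.

**Step 1: planting.** Write $n=4^sn_0$ and $H=H_{n_0}\otimes H_{4^s}$. Choose an $s$-dimensional subspace $V\subset\mathbb F_2^{2s}$. Let $\phi$ and $\phi'$ be the unit-norm indicators of $V$ and $V^\perp$. Put
$$I=[n_0]\times V,\qquad J=[n_0]\times V^\perp,\qquad a=a_0\otimes\phi .$$
Then
$$W=P_IHP_J=H_{n_0}\otimes\phi\phi'^\top. \tag{5}$$

Require the average of the diagonal of $X$ on each cell $\{i\}\times V$ to be within $\varepsilon$ of $-x_i$. Require that of $L$ on each cell $\{j\}\times V^\perp$ to be within $\varepsilon$ of $y_j$. By (5), $WLW^\top Xa$ depends only on these averages, and so $\|ta+WLW^\top Xa\|\le C\varepsilon$.

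Each cell has $\sqrt{n/n_0}$ elements. By Cramér's theorem, the two requirements have probabilities at least
$$e^{-\sqrt{n/n_0}\,\sum_iF(x_i)-o(\sqrt n)}\quad\text{and}\quad e^{-\sqrt{n/n_0}\,\sum_jG(y_j)-o(\sqrt n)}. \tag{6}$$
For the second bound we must account for sampling without replacement. Partition $[0,1]$ into finitely many $\nu$-continuity intervals of length at most $\varepsilon/2$. Since $|J|=o(n)$, each assignment of intervals to $J$ has at least $(1-o(1))^{|J|}$ times its probability under i.i.d. sampling from $\nu$.

Let $v=HXa$, so that $v_J=W^\top Xa$. For $j\notin J$, the coefficients in $v_j=\sum_iH_{ji}a_iX_{ii}$ sum to zero on each cell, and their squares sum to $1/n$. Given the cell averages, the entries within each cell are uniformly permuted. Applying (T1) as in the proof of Lemma B.1(i) gives $\|v_{J^c}\|_\infty\le n^{-1/3}$ with conditional probability $1-o(1)$.

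Lemma 3.4, with $K$ large, now yields
$$\|ta+P_IYXa\|\le C\varepsilon. \tag{7}$$
For any fixed $r$ and $\eta$, we may also require
$$\|P_IYP_\Omega\|\le\eta,\qquad\|P_\Omega YP_\Omega\|\le\eta\qquad\text{whenever }|\Omega|\le r. \tag{8}$$
Indeed, Lemma B.1(ii) with $\tau=n^{-1/2}$ shows that $\max_i\|Ye_i\|_{(|I|)}\le\eta/\sqrt r$ outside a negligible event. None of these additional requirements changes the bounds (6).

**Step 2: constructing the outlier.** Condition on $\Pi$ and $(X_{ii})_{i\in I}$ satisfying (7) and (8). Use the notation of Section B.3 for the remaining variables, with $X'=P_{I^c}X$.

Put $u_0=a$ and $u_{j+1}=P_{I^c}YXu_j$. Then $\|u_j\|\le1$, the vector $u_1$ is deterministic, and for $j\ge1$ the vector $Xu_j=X'u_j$ has degree at most $j$. For $1\le j\le r$, the bounds (8), (9) and (10) give
$$\begin{aligned}
\|\mathcal Nu_{j+1}\|_*&\le\eta+\|\mathcal Nu_j\|_*,\\
\|P_IYXu_j\|_*&\le\eta+\|\mathcal Nu_j\|_*,\\
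\|u_{j+1}\|_*&\le\sigma_1\sigma_2\|u_j\|_*+2\|\mathcal Nu_j\|_* .
\end{aligned}$$
Here $\mathcal Nu_1=0$, and $\sigma_1\sigma_2\to\sigma$ as $\eta\to0$.

The vector $u=\sum_{j=0}^r(-t)^{-j}u_j$ has $u_I=a$, so $\|u\|\ge1$. It also satisfies
$$(t+YX)u=(ta+P_IYXa)+\sum_{j=1}^r(-t)^{-j}P_IYXu_j+(-t)^{-r}u_{r+1}.$$
Choose $r$ with $(\sigma/t)^r\le\varepsilon$, and then $\eta$ small. This gives $\|(t+YX)u\|_*\le C\varepsilon$. By Markov's inequality and (P2), with conditional probability at least $1/2$,
$$\lambda_{\min}(C_S)\le\Lambda(t)+C\varepsilon\le\lambda,$$
provided $\varepsilon$ is small.

Optimizing (6) over $n_0,x,y$ bounds the lower limit in Theorem 3.1 from below by $-\inf_{t>t_0}R(t)$. By Lemma 3.2, this equals $-R(t_0)$. ∎

### A.4 Proofs of Theorems 4.1 and 4.2

**Theorem 4.2(a).** Fix scalars $x,y$ with $xy=t$. The pair $(x\mathbf 1_V,y\mathbf 1_{V^\perp})$ is feasible for every subspace $V$. Its normalized cost is $wF(x)+G(y)/w$, where $w=|V|/\sqrt n$. For large $n$, we can choose $w$ within a factor $\sqrt2$ of the minimizer. This gives the upper bound.

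For $q\ge1$ and positive semidefinite $\mathsf a,\mathsf e$, we have $\|\mathsf{ae}\|^q\le\|\mathsf a^q\mathsf e^q\|$ [19, Section IX.2]. Hence a feasible pair of vectors satisfies
$$t^q\le\|x^{q/2}Hy^{q/2}\|_F^2=\frac1n\sum_ix_i^q\sum_jy_j^q .$$
By the arithmetic–geometric mean inequality,
$$R(t)\ge2\sqrt{A_qB_q\,t^q},\qquad A_q=\inf_{x>0}\frac{F(x)}{x^q},\quad B_q=\inf_{y>0}\frac{G(y)}{y^q}.$$
Hoeffding's lemma gives $A_2,B_2\ge2$, so $R(t)\ge4t$.

**Theorem 4.2(b) and (c).** Let $G(y)=\mathrm{KL}(\gamma+y\,\|\,\gamma)$ and $h_q=yG'-qG$. Then $h_q(0)=h_q'(0)=0$, $h_q\to\infty$ as $y\uparrow1-\gamma$, and
$$h_q''(y)=G''(y)\Big[\frac{1-\gamma}{1-\gamma-y}+\frac\gamma{\gamma+y}-q\Big].$$
The bracket is convex and equals $2-q$ at zero. For $q>2$, it follows that $h_q$ has a unique positive zero $y_q$, and that $y_q$ minimizes $G(y)/y^q$.

The same sign analysis shows that $h_2>0$ for $y>(1-2\gamma)_+$, using $h_2(1-2\gamma)=0$ when $\gamma<1/2$. Thus $y\mapsto yG'(y)/G(y)$ is a continuous increasing bijection from $((1-2\gamma)_+,1-\gamma)$ onto $(2,\infty)$, with inverse $q\mapsto y_q$.

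The function $F$ has the same form with $1-\xi$ in place of $\gamma$, which defines $x_q$. Under the hypothesis of (b), some $q>2$ has $x_qy_q=t$. For that $q$,
$$A_qB_qt^q=F(x_q)G(y_q)\ge\Gamma(t)^2,$$
which proves (b). In case (c), $F=G$ and $x_q=y_q=\sqrt t$, and the choice $w=1$ attains the lower bound. ∎

**Theorem 4.1.** The inequality $\ell_*>\ell_c$ is equivalent to $t_*>\sigma$. Part (a) therefore follows from Theorem 3.1, Lemma 3.2 and $R(t)\ge4t$.

For (b), coordinate subspaces give the lower bound. For the upper bound, take nearly worst matrices $U$ and pass to a subsequence along which their leverage distributions converge. Since $e^{\theta\ell}\le1-\ell+\ell e^\theta$ on $[0,1]$, the resulting rate is at least $R_{\rm coord}$. Now use (4) and the continuity of $R_{\rm coord}$. ∎

## B Proofs of the auxiliary results

Let $N=Q-d/n$, with diagonal part $N_d$ and off-diagonal part $N_o$. Note that $\|Y-HNH\|\to0$ and $\|N_o\|\le1$.

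### B.1 Estimates for vectors with sparse transform

The entropy argument below is the one used for restricted isometries in [20].

**Lemma B.1.** *Let $N'\in\{N,N_d,N_o\}$ and $k=O(\sqrt n)$.*

*(i) For deterministic $f,g$ and real $s$, we have $\mathbb E\exp(sf^\top N'g)\le\exp(Cs^2\|f\|_\infty^2\|g\|^2)$.*

*(ii) Fix $\varepsilon>0$. For large $n$, all $\tau>0$ and all deterministic $J,J'$,*
$$\mathbb P\Big(\sup\big\{|f_J^\top N'g_{J'}|:\ f,g\in\mathcal F_k,\ \|f_J\|_\infty\le\tau\big\}>\varepsilon\Big)\le2e^{-c\varepsilon^2/\tau^2}.$$

*(iii) If $\tau^{-2}=O(\sqrt n)$, there is a family of $e^{O(\log^2n)}$ sets, each of size at most $\tau^{-2}$, such that every $v\in\mathcal F_k$ has $\|v_{J^c}\|_\infty\le2\tau$ for some member $J$.*

*Proof.* (i) Given $\pi$, the quantity $f^\top N_og$ is a quadratic form in the signs. Its matrix is $Z=\operatorname{diag}(f)\,O\operatorname{diag}(g)$, where $O$ has zero diagonal and norm at most one. Decoupling [17, Theorem 6.1.1] bounds the moment generating function by $\mathbb E\exp(8s^2\|Z\zeta\|^2)$, for a random sign vector $\zeta$. We always have $\|Z\zeta\|\le\|f\|_\infty\|g\|$.

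Next, $f^\top N_dg=\sum_if_ig_i(\ell_{\pi(i)}-d/n)$. Split the sum according to the sign of $f_ig_i$, and apply Cauchy–Schwarz, (T1) and Hoeffding's lemma. The case $N'=N$ follows by Cauchy–Schwarz.

(ii) Every $v\in\mathcal F_k$ lies in the convex hull of the vectors $\pm\sqrt k\,He_i$. Averaging $r$ random vertices approximates it in $\ell_\infty$ within $C\sqrt{k\log n/(nr)}$. Together with a volume bound, this gives, for $u\le1$,
$$\log\mathsf N(\mathcal F_k,\ell_\infty,u)\le C\min\Big\{\frac{k\log^2n}{nu^2},\ k\log\frac{3n}u\Big\}.$$
Splitting at $u=1/n$, the entropy integral is $O(\sqrt{k/n}\log^2n)=o(1)$.

By (i) and the symmetry of $N'$, the process has subgaussian increments for the metric
$$\|f_J-f_J'\|_\infty+\min\big(\|g_{J'}-g_{J'}'\|_\infty,\tau\big).$$
This metric has diameter at most $3\tau$, and the process vanishes at the origin. Apply (T3).

(iii) Take a $\tau/2$-net of $\mathcal F_k$ in $\ell_\infty$. To a net point $\tilde v$, associate $J=\{j:|\tilde v_j|>3\tau/2\}$. If $\tilde v$ approximates $v$, then $|v_j|>\tau$ on $J$ and $|v_j|\le2\tau$ off $J$. ∎

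### B.2 Proof of Lemma 3.4

We first prove a bound for fixed vectors. Let $f,g$ lie in the unit ball and have at most $s=O(\sqrt n)$ nonzero entries, each of size $O(n^{-1/4})$. We claim that, for fixed $\eta>0$,
$$\mathbb P(|g^\top N_of|>8\eta)\le e^{-\Omega(\sqrt n\log n)}. \tag{$\dagger$}$$

For a uniform random subset $T$, we have $g^\top N_of=4\,\mathbb E_TZ_T$, where $Z_T=g_T^\top Qf_{T^c}$ and $|Z_T|\le1$. On the event in $(\dagger)$, at least a fraction $\eta$ of the sets $T$ have $|Z_T|>\eta$. By Fubini's theorem, it suffices to bound $\mathbb P(|Z_T|>\eta)$ for a fixed $T$.

Condition on the signs and the values of $\pi$ on $\operatorname{supp}f_{T^c}$. This fixes $z=UU^\top\Pi^\top f_{T^c}$, which has norm at most one, and
$$|Z_T|\le\sum_{i\in T}|g_i|\,|z_{\pi(i)}| .$$
The set $E=\{j:|z_j|>\eta/(2\sqrt s)\}$ has size $O(\sqrt n)$. Indices mapped outside $E$ contribute at most $\eta/2$. If $r$ indices of $\operatorname{supp}g_T$ are mapped into $E$, they contribute at most $\sqrt r\,\|g\|_\infty$. So $|Z_T|>\eta$ requires at least $r=\Omega(\sqrt n)$ such indices. This has probability at most $2^s(|E|/(n-s))^r$, which proves $(\dagger)$.

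To prove the lemma, it suffices to bound $|g^\top(Nv-Lv_J)|$ by $4\varepsilon/5$ for all $g\in\mathcal F_k$ and all admissible $v$. Choose $J'$ for $g$ from Lemma B.1(iii), and write
$$g^\top(Nv-Lv_J)=g^\top Nv_{J^c}+g_{J'^c}^\top N_ov_J+g_{J'}^\top N_ov_J+g^\top(N_d-L)v_J .$$
We bound each term by $\varepsilon/5$.

- For the first two terms, use Lemma B.1(ii) and a union bound over $J'$. The failure probability is at most $\exp(O(\log^2n)-c\varepsilon^2\sqrt n/\delta^2)$, which is small enough for a suitable $\delta$.
- For the third term, take Euclidean nets of the possible vectors $g_{J'}$ and $v_J$. They have size $e^{O(\sqrt n)}$, so $(\dagger)$ makes failure negligible.
- The fourth term is at most $\frac kn\sum_{j\in J}|(N_d-L)_{jj}|$. The summands are bounded, and have mean $o(1)$ by (1). By (T1), the moment generating function of the sum is $e^{o(\sqrt n)}$ at every fixed positive argument. Failure is again negligible. ∎

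### B.3 Functions of low degree

The decomposition in this section imitates the splitting of a free product according to the first letter of a word; see [21].

Let $\omega_1,\dots,\omega_n$ be independent. An $\mathbb R^n$-valued function of them has an orthogonal Hoeffding decomposition $u=\sum_{\Omega\subset[n]}u^\Omega$. Its *degree* is the largest $|\Omega|$ with $u^\Omega\ne0$. Put $\|u\|_*^2=\mathbb E\|u\|^2$, and define complementary orthogonal projections by
$$(\mathcal Eu)_i=\mathbb E_{\omega_i}u_i,\qquad\mathcal Nu=u-\mathcal Eu=\sum_\Omega P_\Omega u^\Omega .$$

Regard $Y$ as fixed, and suppose that $\|P_\Omega YP_\Omega\|\le\eta$ whenever $|\Omega|\le r$. Since $Y^2=\gamma(1-\gamma)+(1-2\gamma)Y$, we have
$$\|YP_\Omega\|\le\sigma_2:=\sqrt{\gamma(1-\gamma)+\eta}.$$
The matrix $Y$ acts separately on each component $h^\Omega$. Splitting $h=\mathcal Nh+\mathcal Eh$, we obtain for $h$ of degree at most $r$
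$$\|\mathcal NYh\|_*\le\eta\|h\|_*+\sigma_2\|\mathcal Eh\|_*,\qquad\|Yh\|_*\le\sigma_2\|h\|_*+\|\mathcal Eh\|_*. \tag{9}$$

Let $X'$ be diagonal, where $X'_{ii}\in[-1,1]$ is a centered function of $\omega_i$ with variance at most $\sigma_1^2:=\xi(1-\xi)$. Then $\mathcal EX'\mathcal E=0$, and both $X'\mathcal E$ and its adjoint have norm at most $\sigma_1$. Hence
$$\|\mathcal EX'u\|_*\le\sigma_1\|\mathcal Nu\|_*,\qquad\|X'u\|_*\le\sigma_1\|u\|_*+\|\mathcal Nu\|_*. \tag{10}$$

**Lemma B.2.** *Fix $t\in[t_0,\alpha]$ and $\varepsilon\in(0,1)$. Let $T$ contain each index independently with probability $\varepsilon$, independently of $S$. There is a subspace $E_T\subset\mathbb R^T$, determined by $\Pi$, $T$ and $(X_{ii})_{i\notin T}$, such that for all $u\in\mathbb R^n$,*
$$\operatorname{dist}(u_T,E_T)^2\le C\big(\|(t+YX)u\|^2+\varepsilon\|u_T\|^2+\varepsilon^2\|u\|^2\big).$$
*Moreover, for large $n$ and all $r$, we have $\mathbb P(\dim E_T\ge r)\le2e^{-c\varepsilon^4r}$.*

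*Proof.* Put $X'=P_{T^c}X$ and $\omega_i=(\mathbf 1_{i\in T},X'_{ii})$. For $z=(u,w)\in\mathbb R^{2n}$, define
$$h=X'u+P_Tw,\qquad\rho=tu+Yh,\qquad\mathcal G(z)=\|\rho\|^2+\varepsilon\|w\|^2+\varepsilon^2\|u\|^2 .$$

*Step 1: an inequality in mean square.* By Lemma B.1(i), with probability $1-o(1)$ all entries of $HNH$ are at most $n^{-1/3}$ in absolute value. Fix such a $\Pi$. Then (9) holds up to degree $r_0=\lceil\log^2n\rceil$, with $\eta=o(1)$.

Let $u,w$ be functions of degree less than $r_0$. The operators $P_T\mathcal E$ and $\mathcal EP_T$ have norm $\sqrt\varepsilon$. From $tu=\rho-Yh$, (9) and (10), we get
$$\begin{aligned}
(t-\sigma_1\sigma_2)\|\mathcal Nu\|_*&\le\|\rho\|_*+\eta(\|u\|_*+\|w\|_*)+\sqrt\varepsilon\,\|w\|_*,\\
(t-\sigma_1\sigma_2)\|u\|_*&\le\|\rho\|_*+2\|\mathcal Nu\|_*+2\|w\|_* .
\end{aligned}$$
Since $t-\sigma_1\sigma_2\ge c$ and $\eta\to0$, these imply
$$\|u\|_*\le C(\|\rho\|_*+\|w\|_*),\qquad\|\mathcal Nu\|_*\le C(\|\rho\|_*+\sqrt\varepsilon\,\|w\|_*).$$
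Combining them with $\|u_T\|_*\le\sqrt\varepsilon\,\|u\|_*+\|\mathcal Nu\|_*$ gives
$$\|u_T\|_*^2\le C_0\big(\|\rho\|_*^2+\varepsilon\|w\|_*^2\big). \tag{11}$$

*Step 2: a pointwise inequality.* Let $\mathsf M$ be the symmetric matrix of the quadratic form
$$C_1\|z\|^2+\|u_T\|^2-C_0\big(\|\rho\|^2+\varepsilon\|w\|^2\big),$$
where $C_1$ is large enough that $\mathsf M\succ0$ always. Its entries have degree at most two. Put $m_j=\mathbb E\operatorname{tr}\mathsf M^j$.

For $2j<r_0$, applying (11) to the columns of $\mathsf M^j$ gives $m_{2j+1}\le C_1m_{2j}$. Moments are log-convex, so all earlier ratios are also at most $C_1$. Hence $m_{2j}\le2nC_1^{2j}$.

Take $j$ of order $\log^2n$. Markov's inequality gives $\|\mathsf M\|\le C_1+\varepsilon^2$ with probability $1-o(1)$. Consequently, with probability at least $1/2$,
$$\|u_T\|^2\le C_2\,\mathcal G(z)\quad\text{for all }z\in\mathbb R^{2n}. \tag{12}$$

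*Step 3: amplification.* Let $\mathcal S$ be the set of configurations $\mathbf c=(\omega_i,D_{ii},\pi(i))_i$ that satisfy (12). Compare an arbitrary $\mathbf c$ with some $\hat{\mathbf c}\in\mathcal S$, and let $\Delta$ be the set of indices where they differ.

We have $\hat Q=OQO^\top$, where $O$ is a signed permutation equal to the identity off $\Delta$. Thus, for $v=Hh$,
$$\|(\hat Q-Q)v\|\le2\|v_\Delta\|+2\|(Qv)_\Delta\| .$$
Also $\|\hat h-h\|\le2\|u_\Delta\|+\|w_\Delta\|$. Applying (12) at $\hat{\mathbf c}$, we obtain at $\mathbf c$
$$\|u_T\|^2\le2C_2\,\mathcal G(z)+C\sum_{i\in\Delta}\psi_i(z),\qquad\psi_i(z)=u_i^2+w_i^2+v_i^2+(Qv)_i^2 .$$
The forms $\psi_i$ depend only on $\mathbf c$. Each has trace at most $6$, and $\sum_i\psi_i(z)\le5\|z\|^2$.

Suppose that $\|u_T\|^2\ge3C_2\,\mathcal G(z)$ on a subspace with orthonormal basis $z_1,\dots,z_r$. The weights $\varpi_i=\sum_l\psi_i(z_l)$ satisfy $\|\varpi\|^2\le30r$. Since $\mathcal G(z)\ge\varepsilon^2\|z\|^2$, they also satisfy $\sum_{i\in\Delta}\varpi_i\ge c\varepsilon^2r$ for every $\hat{\mathbf c}\in\mathcal S$. Therefore $d_c(\mathbf c,\mathcal S)\ge c\varepsilon^2\sqrt r$. By (T2), such a subspace exists with probability at most $2e^{-c\varepsilon^4r}$.

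Finally, view $z\mapsto u_T$ as a map from $(\mathbb R^{2n},\mathcal G)$ to Euclidean space. Let $E_T$ be the span of its left singular vectors with singular value at least $\sqrt{3C_2}$. The preceding bound controls $\dim E_T$, and $\operatorname{dist}(u_T,E_T)^2\le3C_2\,\mathcal G(z)$ for all $z$. Taking $w=P_TXu$, so that $h=Xu$, finishes the proof. ∎

### B.4 Proof of Proposition 3.3

Assign each index independently to one of $1/\varepsilon$ parts, uniformly at random. Apply Lemma B.2 to every part $T$ and every point of an $\varepsilon$-grid of $[t_0,\alpha]$. For $\kappa_1$ large, all the resulting subspaces have dimension at most $\kappa_1\sqrt n$, except with probability $\frac12e^{-K\sqrt n}$. Choose an $\varepsilon$-net of the unit ball of each subspace, as a function of that subspace, with at most $(3/\varepsilon)^{\kappa_1\sqrt n}$ points.

**Small entries of net points.** For $0\le j\le1/\varepsilon$, put
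$$k_j=\lceil\kappa_2\sqrt n\rceil\,(12\varepsilon^{-9})^j .$$
For any vector $z$, let $z^{(j)}$ retain only the entries with $z_i^2\le1/k_j$.

Fix a net point $z$ belonging to a part $T$, fix $j\ge1$, and put $k'=4k_{j-1}/\varepsilon$. Condition on $\Pi$, the partition and $(X_{ii})_{i\notin T}$. Then $z$ is fixed and supported on $T$, while the entries of $X$ on $T$ are still i.i.d. and centered.

The coordinates of $\zeta=YXz^{(j)}$ satisfy $\mathbb E\zeta_i^4\le3s_i^4$, where $s_i^2=\sum_lY_{il}^2(z^{(j)}_l)^2$. We have $s_i^2\le1/k_j$ and $\sum_is_i^2\le1$. Hence
$$\mathbb E\|\zeta\|_{(k')}^4\le k'\sum_i\mathbb E\zeta_i^4\le\frac{3k'}{k_j}=\varepsilon^8 .$$
The function $\|\zeta\|_{(k')}$ is convex and $k_j^{-1/2}$-Lipschitz in the entries of $X$ on $T$. By (T2) and Hoeffding's inequality,
$$\|YXz^{(j)}\|_{(k')}\le3\varepsilon^2,\qquad|\langle z^{(j)},Xz^{(j)}\rangle|\le\varepsilon^2, \tag{13}$$
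except with probability $6e^{-c\varepsilon^4k_j}$. For $\kappa_2$ large, (13) holds for all net points and all $j$, outside a further event of probability $\frac12e^{-K\sqrt n}$.

**Extracting the sparse vector.** Suppose that $(t+YX)u=0$ and $\|u\|=1$. Use the grid point nearest to $t$, and sum the squared distances from Lemma B.2 over the parts. This gives a vector $z$, made of one net point per part, with $\|u-z\|\le C\sqrt\varepsilon$. In particular $\|z\|\le2$.

By the pigeonhole principle, some $1\le j\le1/\varepsilon$ has $\|z^{(j-1)}-z^{(j)}\|^2\le4\varepsilon$. Put
$$a=z-z^{(j-1)},\qquad g=z^{(j)},\qquad k=4k_{j-1}.$$
Then $a$ has at most $k$ nonzero entries, $a$ and $g$ have disjoint supports, and $\|u-a-g\|\le C\sqrt\varepsilon$. Also $\|g\|_{(k/\varepsilon)}\le\sqrt{k/(\varepsilon k_j)}\le\varepsilon$. Summing (13) over the parts gives $\|YXg\|_{(k/\varepsilon)}\le3\varepsilon$ and $|\langle g,Xg\rangle|\le\varepsilon$. Therefore
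$$\|(t+YX)a\|_{(k/\varepsilon)}\le C\sqrt\varepsilon,\qquad|\langle u,Xu\rangle|\le\|a\|^2+C\sqrt\varepsilon .$$

It remains to show that $a$ is not small. Expand $t^2=\|YXu\|^2$ using $Y^2=\gamma(1-\gamma)+(1-2\gamma)Y$ and $X^2=\xi(1-\xi)+(1-2\xi)X$. This gives
$$t^2-\sigma^2=\big[\gamma(1-\gamma)(1-2\xi)-t(1-2\gamma)\big]\langle u,Xu\rangle .$$
Thus $|\langle u,Xu\rangle|\ge(t_0^2-\sigma^2)/2$, and so $\|a\|\ge c$ for small $\varepsilon$. Normalizing $a$ completes the proof. ∎

### B.5 Proof of Lemma 3.2

Let $V$ be a line in $\mathbb F_2^2$. By (5), replacing $(x,y)$ with $(x\otimes\mathbf 1_V,y\otimes\mathbf 1_{V^\perp})$ preserves the norm in the constraint and doubles the cost. Hence $R_{4n}\le R_n$.

Put $y_*=\ell_*-\gamma$. The function $G$ is finite on $[0,y_*)$ and infinite beyond $y_*$. So pairs of finite cost have $\|x^{1/2}Hy^{1/2}\|^2\le\xi y_*=t_*$, and constant vectors reach every smaller value at finite cost.

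For continuity, fix $0<t_1<t_2<t_*$ and put $K=R(t_2)+1$. In the rest of this proof, implicit constants depend only on $t_1,t_2,K,\xi,\nu$. Consider a pair $(x,y)$ in any dimension $n$, with cost at most $K\sqrt n$ and with
$$t=\|x^{1/2}Hy^{1/2}\|^2\in[t_1,t_2].$$
Its top singular vectors give vectors $a,f$ with
$$\sqrt t\,a=Hyf,\qquad\sqrt t\,f=Hxa,\qquad\sum_ix_ia_i^2=\sum_jy_jf_j^2=1 .$$
Both have norm in $[1,t^{-1/2}]$. For $\eta>0$, let
$$I_\eta=\{i:\ a_i^2\ge\eta/\sqrt n,\ x_i\le\xi-\eta\},\qquad J_\eta=\{j:\ f_j^2\ge\eta/\sqrt n,\ y_j\le y_*-\eta\}.$$

**Claim.** For some $\eta>0$ independent of $n,x,y$, we have $\|a_{I_\eta}\|^2\ge\eta$ or $\|f_{J_\eta}\|^2\ge\eta$.

The claim implies continuity. In the first case, increase $x$ by $\delta\le\eta/2$ on $I_\eta$. Testing on the old singular vector shows that the squared norm increases by at least $t\eta\delta$. The cost increases by $O_\eta(\delta\sqrt n)$, because $|I_\eta|\le\sqrt n/(t\eta)$ and $F$ is Lipschitz on $[0,\xi-\eta/2]$. The second case is symmetric. Applying this to nearly optimal pairs shows that the nondecreasing function $R$ is Lipschitz on $[t_1,t_2]$.

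To prove the claim, take $\zeta$ small and then $\eta\le\zeta^2$ small in terms of $\zeta$. Suppose that both alternatives fail. Put $\tau=\zeta n^{-1/4}$. Let $\varphi$ be the odd 2-Lipschitz function that vanishes on $[0,\tau]$, is the identity on $[2\tau,\infty)$, and is linear in between. We apply it entrywise.

Since $F(s),G(s)\ge2s^2$, we have $\|x\|^2,\|y\|^2\le K\sqrt n$. Together with the failure of the first alternative, this gives
$$\|xa-\xi\varphi(a)\|\le2\tau\|x\|+\big\|(\xi-x)a\,\mathbf 1_{|a|>\tau}\big\|=O(\zeta).$$
Likewise $\|yf-y_*\varphi(f)\|=O(\zeta)$. Thus, with $\tilde a=y_*H\varphi(f)/\sqrt t$, we have in Euclidean norm
$$a=\tilde a+O(\zeta),\qquad\sqrt t\,f=\xi H\varphi(\tilde a)+O(\zeta).$$

The Wiener norm $\|z\|_W=n^{-1/2}\|Hz\|_1$ dominates $\|z\|_\infty$ and is submultiplicative under entrywise products. Since $\|\varphi(f)\|_1\le\|f\|^2/\tau$, we have $\|n^{1/4}\tilde a\|_W=O(1/\zeta)$. Approximate $\varphi(s)/s$ within $\zeta$ by a polynomial in $n^{1/4}s$, on the resulting bounded interval. This polynomial does not depend on $n$. It follows that $f=g+O(\zeta)$ for some $g$ with $\|g\|_1\le C_\zeta n^{1/4}$.

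Let $f^<$ retain the entries of $f$ with $f_j^2<\eta/\sqrt n$. Then
$$\|f^<\|^2=\langle f^<,f\rangle\le C_\zeta\sqrt\eta+O(\zeta)=O(\zeta).$$
Since the second alternative fails, this gives $yf=y_*f+O(\sqrt\zeta)$. By symmetry, $xa=\xi a+O(\sqrt\zeta)$. The two singular vector equations now yield $ta=t_*a+O(\sqrt\zeta)$. For small $\zeta$, this contradicts $\|a\|\ge1$ and $t\le t_2<t_*$. ∎
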